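# On Blocking Pairs in Simple Matching Games: The Approximation Exponent Is 2/3 under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simple matching game the players are the $n$ vertices of a graph, and the value of a coalition is the size of a largest matching among its members. If the core is empty, then every imputation is blocked by some pair of players, and finding the minimum number $k$ of blocking pairs is NP-hard. First we give a deterministic polynomial-time algorithm that finds an imputation with $O(\min\{n,k^{3/2}\sqrt n\})$ blocking pairs. Its approximation ratio is $O(n^{2/3})$, whereas earlier work gives $O(n)$ on general graphs. Second we prove that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $n^{2/3-\varepsilon}$ for any $\varepsilon>0$. Under the same assumption, the bound $k^{3/2}\sqrt n$ has the optimal exponent throughout the range $k\le n^{1/3}$. The algorithm and the conditional lower bound also apply to deleting the fewest edges of a bipartite graph so that its matching number drops to a given target.

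## 1 Introduction

An agency represents a set $N$ of freelancers, who take on jobs in teams of two. Only certain pairs can work together, and every job pays the same fee. The agency forms as many teams as it can and divides the total income among all its members. Two compatible members who together receive less than one fee have a reason to leave and work on their own. Sometimes this cannot be avoided: three mutually compatible members earn one fee, and however it is divided, some two of them receive less than that. The agency would then like to keep the number of such pairs small. This paper determines how well that can be done in polynomial time, under a standard complexity assumption. We begin with the definitions.

A *cooperative game* $(N,v)$ consists of a set $N$ of $n$ *players* and a *value* $v(S)$ for each *coalition* $S\subseteq N$, with $v(\emptyset)=0$. For $x\in\mathbb R^N$ we write $x(S)=\sum_{u\in S}x_u$. The vector $x$ is an *imputation* if $x(N)=v(N)$ and $x_u\ge v(\{u\})$ for all $u$. It belongs to the *core* if moreover $x(S)\ge v(S)$ for every coalition $S$.

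**Matching games.** In the *simple matching game* on a graph $G=(N,E)$, the value $v(S)$ is the size of a maximum matching of $G[S]$. An edge $uw$ is a *blocking pair* of a nonnegative vector $x$ if $x_u+x_w<1$. An imputation is in the core exactly when it has no blocking pair [5]. Core allocations are also the stable payoffs in the roommates problem with payments [6] and in network bargaining [11]. They exist if $G$ is bipartite [18], but not in general. Biró, Kern and Paulusma [2] therefore proposed the following problem, whose optimum we denote by $\operatorname{bp}(G)$.

BLOCKING PAIRS
*Instance:* a simple matching game on a graph $G$.
*Task:* find an imputation with as few blocking pairs as possible.

**Theorem 1 ([2]).** BLOCKING PAIRS *is NP-hard.*

Könemann, Larson and Steiner [13] took up the question of approximation. A graph is *$\omega$-sparse* if every vertex set $S$ spans at most $\omega|S|$ edges.

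**Theorem 2 ([13]).** BLOCKING PAIRS *has a polynomial-time $(8\omega+2)$-approximation algorithm on $\omega$-sparse graphs.*

On general graphs this is a ratio of $O(n)$, and the linear relaxation used in [13] has integrality gap $\Omega(n)$. We are not aware of a better ratio for general graphs, or of a result that excludes a constant one; see the survey [1]. The *edge stabilizer* problem [3,12] is related but different, because there the amount to be divided is recomputed after the offending edges have been deleted.

A linear ratio also follows from the Tutte–Berge formula (cf. Schrijver [17]). One can compute a set $U\subseteq N$ with $v(N)=|U|+\sum_K\lfloor |K|/2\rfloor$, where $K$ ranges over the components of $G-U$. Give $1$ to each player in $U$, give $0$ to one player of each odd component, and give $\frac12$ to all others. Every blocking pair then joins a player with payoff $0$ to another player of the same component.

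**Observation 1.** *For every simple matching game, an imputation with fewer than $n$ blocking pairs can be found in polynomial time.*

**Connection to matching blockers.** Our results pass through a problem on bipartite graphs, whose optimum we denote by $\operatorname{unc}(H,t)$.

BIPARTITE BLOCKER
*Instance:* a bipartite graph $H$ and an integer $t\ge0$.
*Task:* find a set of at most $t$ vertices that leaves as few edges uncovered as possible.

By Kőnig's theorem, $\operatorname{unc}(H,t)$ is also the least number of edges whose deletion leaves no matching of size $t+1$. In that form the problem was shown to be NP-hard by Zenklusen et al. [19]. It is related to network flow interdiction, for which Chestnut and Zenklusen [4] gave a $2(n-1)$-approximation algorithm and a reduction from Densest $k$-Subgraph.

**The complexity assumption.** The *Exponential Time Hypothesis* (ETH) [9] says that 3-SAT cannot be solved in time subexponential in the number of variables. We need only one of its consequences, the *Parameterized Inapproximability Hypothesis* (PIH) [14,7]. PIH concerns constraint satisfaction instances $I$ with $h$ binary constraints over an alphabet that is part of the input. It asserts that, for some constant $\eta>0$, no algorithm with running time $f(h)|I|^{O(1)}$, with $f$ computable, distinguishes satisfiable instances from those in which every assignment violates at least an $\eta$-fraction of the constraints.

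The parameter is usually taken to be the number of variables. This makes no difference: parallel constraints can be replaced by copies of their conjunction, and the multiplicities can then be scaled down and rounded, at the price of halving $\eta$.

**Theorem 3 ([7]).** *ETH implies PIH.*

**Our results and paper organization.** In Section 2 we reduce BLOCKING PAIRS to BIPARTITE BLOCKER. In Section 3 we give an $O(n^{2/3})$-approximation algorithm for both problems, based on minimum cuts. If $\operatorname{bp}(G)=k$, it finds an imputation with $O(\min\{n,k^{3/2}\sqrt n\})$ blocking pairs. In Sections 4 and 5 we show that PIH, and hence ETH, rules out the ratio $n^{2/3-\varepsilon}$ for both problems.

The two bounds agree along a whole curve. For $0\le\kappa\le\frac13$, our algorithm finds an imputation with $O(n^{(1+3\kappa)/2})$ blocking pairs whenever $n^\kappa$ are possible. Under PIH, no polynomial-time algorithm can distinguish $\operatorname{bp}(G)\le n^{\kappa+\varepsilon}$ from $\operatorname{bp}(G)\ge n^{(1+3\kappa)/2-\varepsilon}$. In particular, the exponent in Observation 1 cannot be improved even for games that allow $n^{1/3+\varepsilon}$ blocking pairs. Section 6 lists two open problems.

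## 2 Blocking Pairs and the Duplicate of a Graph

The *duplicate* $G^d$ of $G=(N,E)$ has vertices $u',u''$ for each $u\in N$, and edges $u'w''$, $u''w'$ for each $uw\in E$. This construction of Nemhauser and Trotter [15] was applied to the core in [2] and to blocking pairs in [13].

**Lemma 2.** *Let $x$ be a nonnegative vector on the vertex set $V$ of a bipartite graph. Then some set of at most $x(V)$ vertices covers all edges that are not blocking pairs of $x$.*

*Proof.* A matching that consists of such edges has size at most $x(V)$. Apply Kőnig's theorem. $\square$

**Lemma 3.** *Let $(N,v)$ be the simple matching game on $G$. Then $\operatorname{unc}(G^d,2v(N))\le2\operatorname{bp}(G)$. Conversely, a set $C$ of at most $2v(N)$ vertices of $G^d$ with $k$ uncovered edges yields an imputation with at most $k$ blocking pairs.*

*Proof.* For the first statement, take an optimal imputation $x$, give $x_u$ to both $u'$ and $u''$, and apply Lemma 2. For the second, put $x_u=\frac12|C\cap\{u',u''\}|$. If both $u'w''$ and $u''w'$ are covered, then $x_u+x_w\ge1$. Since $x(N)\le v(N)$, we can increase $x$ to an imputation. $\square$

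Let $H$ be a bipartite graph with vertex classes $A,B$, and let $V=A\cup B$. We let a set $S\subseteq V$ stand for the vertex set $C(S)=(A\setminus S)\cup(B\cap S)$. Its *cost* $c(S)$ is the number of edges between $A\cap S$ and $B\setminus S$. These are exactly the edges not covered by $C(S)$. Its *surplus* and its *deficit* are
$$\sigma(S)=|A\cap S|-|B\cap S|,\qquad \delta(S)=|C(S)|-t=|A|-t-\sigma(S).$$
We call $S$ *feasible* if $\delta(S)\le0$. So BIPARTITE BLOCKER asks for a feasible set of least cost.

The function $\delta$ is modular. The function $c$ is the cut function of $H$ oriented from $A$ to $B$, and hence it is submodular. For rational $\lambda\ge0$, one minimum cut computation minimizes $c+\lambda\delta$. Arcs of infinite capacity allow side conditions of the forms $u\in S$, $u\notin S$ and $u\in S\Rightarrow w\in S$. We will also use the following immediate fact.

**Observation 4.** *Let $\varphi$ be nonnegative and submodular on a family of sets that is closed under union and intersection. Then $\varphi(S\cup T)$ and $\varphi(S\cap T)$ are both at most $\varphi(S)+\varphi(T)$.*

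## 3 Finding an Imputation with Few Blocking Pairs

Our algorithm first collects sets that are cheap and almost feasible. It then restricts attention to solutions that separate two vertices only if one of these sets does; a similar restriction is used in [4]. The solution with the best cost-to-gain ratio may overshoot the target by far, and may therefore be expensive. We correct it by a small number of unions and intersections with the collected sets. If this fails, then there turn out to be enough vertices of low degree for a greedy step to succeed.

The greedy step is as follows. Let $S$ be infeasible. Its *$A$-repair* adds the $\delta(S)$ vertices of $A\setminus S$ with the fewest neighbors in $B\setminus S$. Its *$B$-repair* removes the $\delta(S)$ vertices of $B\cap S$ with the fewest neighbors in $A\cap S$. A repair is defined only if that many vertices are available. The result is feasible, and its cost exceeds $c(S)$ by the sum of these numbers of neighbors.

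**Theorem 4.** *There is a deterministic polynomial-time algorithm that, given an $n$-vertex bipartite graph $H$ and an integer $t\ge 0$, finds a set of at most $t$ vertices that leaves at most*
$$100\,k\cdot\min\{\sqrt{nk},\,n^{2/3}\}$$
*edges uncovered, where $k=\operatorname{unc}(H,t)$.*

*Proof.* A minimum vertex cover settles the case $k=0$. So assume that every vertex cover has more than $t$ vertices. In particular, $\emptyset$ and $V$ are infeasible and $t<n$. We may assume that $k$ is known, since we can try all values and keep the best feasible set found. Put
$$\rho=\min\{\sqrt{nk},n^{2/3}\},\quad d=\min\{2k,\lceil n^{1/3}\rceil\},\quad \Delta=\lceil\sqrt{nk}\,\rceil,\quad J=2+\frac{2n}{\Delta}.$$
We have $d\le2k$ and $d\le2n^{1/3}\le2\rho$, and hence also $d\le2\sqrt k\,n^{1/6}$. Together with $\sqrt{nk}\le\Delta\le2\sqrt{nk}$ this gives
$$d\Delta\le4k\rho,\qquad Jkd\le2kd+2d\Delta\le12k\rho,\qquad J\le4\Delta.\tag{1}$$
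Let $\psi=c+\frac kd\delta$. The algorithm has four steps.

*Step 1.* For each ordered pair $(u,w)$ of distinct vertices, compute a set that minimizes $\psi$ among the sets that contain $u$ but not $w$. Let $\mathcal T$ consist of those computed sets $T$ that satisfy $\psi(T)\le k$.

Call $S$ *closed* if for all $u\in S$ and $w\notin S$ some member of $\mathcal T$ contains $u$ but not $w$. Closedness is described by conditions of the form $u\in S\Rightarrow w\in S$, so it is preserved by unions and intersections. The members of $\mathcal T$ are closed. An optimal set $S^*$ is closed too, because $\psi(S^*)\le k$.

*Step 2.* Compute a feasible closed set $Z$ that minimizes $c(Z)/(1-\delta(Z))$.

Let $\mu$ be this minimum. Comparison with $S^*$ gives $\mu\le k$. To find $Z$, go through the fractions $\mu'$ with numerator in $\{0,\dots,|E(H)|+1\}$ and denominator in $\{1,\dots,n\}$ in increasing order. For each of them, minimize $c+\mu'(\delta-1)$ over the closed sets. The first time the minimum is negative, the minimizer is feasible and has ratio $\mu$.

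*Step 3.* Start with $Y=Z$, $R=\emptyset$ and $R'=V$. Apply the following moves, with any $T\in\mathcal T$, for as long as possible.

- If $Y\cup T$ is feasible, and either $R=\emptyset$ or $|T\setminus R|\ge\Delta$, replace $Y$ by $Y\cup T$ and $R$ by $R\cup T$.
- If $Y\cap T$ is feasible, and either $R'=V$ or $|R'\setminus T|\ge\Delta$, replace $Y$ by $Y\cap T$ and $R'$ by $R'\cap T$.

The members of $\mathcal T$ are nonempty proper subsets of $V$. Hence there are at most $1+n/\Delta$ moves of each kind, and at most $J$ in total. From now on $Y,R,R'$ denote the final sets.

*Step 4.* Consider $Y$, $R$, $R'$, the members of $\mathcal T$, and all repairs of these sets. Output a feasible one of least cost.

The running time is polynomial, and there is an output because $Y$ is feasible. Suppose for a contradiction that the output costs more than $100k\rho$.

*Claim 1. Every $T\in\mathcal T$ satisfies $c(T)\le k$ and $1\le\delta(T)\le d$. If $S$ is formed by unions and intersections from at most $J$ members of $\mathcal T$, counted with repetition, then $c(S)\le Jk$ and $|\delta(S)|\le Jd$.*

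Suppose that some $T\in\mathcal T$ is feasible. Adding one end of each uncovered edge to $C(T)$ gives a vertex cover, so $c(T)+\delta(T)>0$. If $d=2k$, it follows that $\frac12c(T)\le\psi(T)\le k$. Otherwise $n^{1/3}\le d\le2k$. Then $n^{2/3}\le2\rho$, and $c(T)\le k+\frac kdn\le k+kn^{2/3}\le3k\rho$. In both cases $T$ would be cheaper than the output. So $\delta(T)\ge1$, and the first statement follows from $\psi(T)\le k$.

In particular, $\psi$ is positive on $\mathcal T$. It is also positive at $\emptyset$ and $V$, so by Step 1 it is positive on all sets. Observation 4 now gives $0\le c(S)\le Jk$ and $0\le\psi(S)\le Jk$. As $\delta=\frac dk(\psi-c)$, Claim 1 follows.

*Claim 2. $\delta(Y)<-2Jd$.*

Let $\varphi=c+\mu(\delta-1)$. This submodular function is nonnegative on infeasible sets because $\delta\ge 1$ there. It is nonnegative on feasible closed sets by the choice of $\mu$. Moreover, $\varphi(Z)=0$, and $\varphi(T)\le k+k(d-1)=kd$ for $T\in\mathcal T$. So $\varphi(Y)\le Jkd$ by Observation 4. If Claim 2 were false, then
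$$c(Y)=\varphi(Y)+\mu(1-\delta(Y))\le Jkd+k(1+2Jd)\le4Jkd\le48k\rho,$$
and $Y$ would be cheaper than the output.

Call $T\in\mathcal T$ *low* if $R\ne\emptyset$ and $|T\setminus R|<\Delta$. Call it *high* if $R'\ne V$ and $|R'\setminus T|<\Delta$. By Claims 1 and 2,
$$\delta(Y\cup T)+\delta(Y\cap T)=\delta(Y)+\delta(T)<0,$$
so $Y\cup T$ or $Y\cap T$ is feasible. Since no move is possible, every member of $\mathcal T$ is low or high. Define
$$L=\bigcup_{T\text{ low}}(T\setminus R),\qquad L'=\bigcup_{T\text{ high}}(R'\setminus T).$$

*Claim 3. $|A\cap L|\le Jd$ and $|B\cap L'|\le Jd$.*

Exchanging $A$ with $B$ and complementing all sets preserves $c$ and $\delta$, and it exchanges the two statements. So we only prove the first, and we may assume that a low set exists. Then $R$ is a union of at most $J$ members of $\mathcal T$, so $c(R)\le Jk$. By (1), $R$ is cheaper than the output and must be infeasible. Thus $1\le\delta(R)\le Jd$.

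Let $T$ be low. Fewer than $d$ vertices of $B\cap T$ have fewer than $2\Delta$ neighbors in $T$. Indeed, otherwise the $B$-repair of $T$ would cost at most $k+2d\Delta\le9k\rho$. Each remaining vertex of $B\cap(T\setminus R)$ has more than $\Delta$ neighbors in $R$, because $|T\setminus R|<\Delta$. The edges to these neighbors are counted by $c(R)$. Therefore
$$|B\cap(T\setminus R)|\le d+Jk/\Delta\le6k.$$
A vertex of $A\cap T$ has at most $c(T)\le k$ neighbors outside $T$. Hence it has at most $7k$ neighbors outside $R$.

This holds for every low $T$, and so for every vertex of $A\cap L$. If $|A\cap L|\ge\delta(R)$, then the $A$-repair of $R$ would cost at most $Jk+7k\cdot Jd\le96k\rho$. Thus $|A\cap L|<\delta(R)\le Jd$, and Claim 3 holds.

To finish, perform the unions and intersections of Step 3 on $\emptyset$ and on $V$ instead of on $Z$, and call the results $Y_0$ and $Y_1$. Each of them is $\emptyset$, $V$ or a set as in Claim 1. So both have deficit at least $-Jd$. Put $U=R'\setminus R$. No move affects a vertex of $U$, and the final status of every other vertex is independent of the starting set. Hence $Y_0\subseteq Y\subseteq Y_1$, with
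$$Y\setminus Y_0=U\cap Z,\qquad Y_1\setminus Y=U\setminus Z.$$

If $U\cap Z\subseteq L$, then $\delta(Y)\ge\delta(Y_0)-|A\cap L|\ge-2Jd$. Otherwise, fix $u\in(U\cap Z)\setminus L$, and let $w\in U\setminus Z$. As $Z$ is closed, some $T\in\mathcal T$ contains $u$ but not $w$. This $T$ is not low, since $u\in T\setminus R$ and $u\notin L$. So $T$ is high and $w\in L'$. Thus $U\setminus Z\subseteq L'$, and $\delta(Y)\ge\delta(Y_1)-|B\cap L'|\ge-2Jd$. Both cases contradict Claim 2. $\square$

We apply Theorem 4 to $G^d$ with $t=2v(N)$, convert the result by Lemma 3, and compare it with the imputation of Observation 1. This gives our first main result.

**Theorem 5.** *For an $n$-player simple matching game on a graph $G$ with $\operatorname{bp}(G)=k$, an imputation with at most*
$$\min\{n,\ 400\,k^{3/2}\sqrt n,\ 400\,kn^{2/3}\}$$
*blocking pairs can be computed in deterministic polynomial time.*

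## 4 Label Cover and Expansion at Two Scales

This section constructs the set systems that underlie our hard games.

A *label cover* instance consists of a bipartite multigraph without isolated vertices, a nonempty finite label set for each vertex, and a map $\pi_e$ for each edge $e$. The map $\pi_e$ sends labels of the left end of $e$ to labels of its right end. The left vertices are $1,\dots,h$, and all of them have the same degree $r$. A labeling *satisfies* $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We speak of a *yes-instance* if the value is $1$, and of a *no-instance* if it is at most $1/256$.

**Lemma 5.** *Under PIH, no algorithm with running time $f(h)|I|^{O(1)}$ distinguishes yes-instances $I$ from no-instances.*

*Proof.* This reduction is standard. Given an instance as in PIH, take its constraints as left vertices, labeled by their satisfying pairs. Take its variables as right vertices, and join each constraint to its two variables. The value is $1$ in one case and at most $1-\eta/2$ in the other. By Rao's parallel repetition theorem [16], a number of repetitions that depends only on $\eta$, and not on the label sets, reduces the latter value to at most $1/256$. Repetition preserves value $1$ and raises $h$, $r$ and the size of the instance to a constant power. $\square$

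Fix a label cover instance. Let $P_0$ be the set of pairs $(i,a)$, where $i$ is a left vertex and $a$ is a label of $i$. Let $M_0$ consist of $rh$ *common* elements, together with $\deg(u)$ copies of $(u,b)$ for each right vertex $u$ and each label $b$ of $u$. Note that $|M_0|\ge2rh$. Let $\Gamma_0(i,a)\subseteq M_0$ consist of all common elements and all copies of $(u,\pi_e(a))$, for all edges $e=iu$.

For every set-valued map $\Gamma$ we write $\Gamma(X)=\bigcup_{p\in X}\Gamma(p)$. A set $X\subseteq P_0$ is *rainbow* if it contains at most one pair $(i,a)$ for each $i$.

**Lemma 6.** *In a yes-instance, some rainbow set $X$ of size $h$ has $|\Gamma_0(X)|=2rh$. In a no-instance, every rainbow set $X$ has $|\Gamma_0(X)|\ge32r|X|$.*

*Proof.* A labeling that satisfies all edges gives the first statement. For the second, let $X\ne\emptyset$ be rainbow, and let $F$ be the set of the $r|X|$ edges at the left vertices that $X$ labels. Write $u(e)$ for the right end of $e$. Let $\Lambda_u$ be the set of labels $b$ such that the copies of $(u,b)$ lie in $\Gamma_0(X)$.

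Label the left vertices according to $X$, label each $u$ with $\Lambda_u\ne\emptyset$ uniformly at random from $\Lambda_u$, and label the other vertices arbitrarily. Taking expectations shows that $\sum_{e\in F}1/|\Lambda_{u(e)}|\le rh/256$. By the Cauchy–Schwarz inequality,
$$|\Gamma_0(X)|\ge rh+\sum_{e\in F}|\Lambda_{u(e)}|\ge rh+\frac{256|F|^2}{rh}\ge32|F|.\qquad\square$$

We need such a gap for sets that are not rainbow and may be very large. Our tool is a weak form of the expansion theorem of Kalev and Ta-Shma [10], which builds on the method of Guruswami, Umans and Vadhan [8]. We include a short version of their argument.

**Lemma 7 (cf. [10]).** *Let $2\le s\le m$, and let $q>(4m^2)^m$ be a prime. Let $X\subseteq\mathbb F_q[z]$ be a set of at most $q^{s-2}$ polynomials of degree less than $m$. Then there are at least $q|X|/2$ distinct pairs $(\gamma,\ f\bmod(z-\gamma)^s)$ with $\gamma\in\mathbb F_q$ and $f\in X$.*

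*Proof.* Let $X\neq\emptyset$. Call $(f(\gamma),f'(\gamma),\dots,f^{(s-1)}(\gamma))$ the *jet* of $f$ at $\gamma$. As $s<q$, two polynomials have the same jet at $\gamma$ if and only if they are congruent modulo $(z-\gamma)^s$.

Put $b=\lfloor q/(2m^2)\rfloor\ge q/(4m^2)$. Then $b^s>q^{s-1}\ge q|X|$. So some nonzero polynomial $F_0(Y_0,\dots,Y_{s-1})$, of degree less than $b$ in each variable, vanishes on all jets of all members of $X$. As long as $F_j$ is not constant, let $F_{j+1}$ be its partial derivative with respect to the variable of largest index that occurs in $F_j$. Since $b<q$, this sequence ends in a nonzero constant.

For $f\in X$ write $F_j[f]=F_j(f,f',\dots,f^{(s-1)})$. This polynomial in $z$ has degree less than $sbm\le q/2$. In particular $F_0[f]=0$, as it has $q$ roots. Let $j(f)$ be the least $j$ with $F_{j+1}[f]\ne0$. Call $\gamma$ *good* for $f$ if it is not a root of $F_{j(f)+1}[f]$. At least $q/2$ points are good for each $f$. It therefore suffices to show that distinct $f,g\in X$ have distinct jets at every $\gamma$ that is good for both.

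Suppose the jets are equal. Then $j(f)=j(g)$, because both equal the least $j$ for which $F_{j+1}$ is nonzero on the common jet. For this $j$ we have $F_j[f]=F_j[g]=0$. Let $Y_i$ be the variable of largest index in $F_j$. Expanding around $g$ gives
$$0=F_j[f]-F_j[g]=F_{j+1}[g]\,(f-g)^{(i)}+\sum_{l<i}\frac{\partial F_j}{\partial Y_l}[g]\,(f-g)^{(l)}+\cdots,$$
where each omitted term has at least two factors of the form $(f-g)^{(l)}$ with $l\le i$.

Let $e$ be the multiplicity of $\gamma$ as a root of $f-g$. Then $i<s\le e<q$, so $\gamma$ has multiplicity exactly $e-l$ in $(f-g)^{(l)}$ for $l\le i$. The first term on the right thus vanishes at $\gamma$ to order exactly $e-i$. All other terms vanish to order at least $e-i+1$. This is a contradiction. $\square$

Fix an integer $\ell\ge4$, and put $s=2\ell h$ and $m=s+h$. Let $q$ be the least prime with $q>(4m^2)^m$ and $q^h\ge|P_0|+|M_0|$. Put $Q=q^h$. By Bertrand's postulate, $Q\le f_\ell(h)(|P_0|+|M_0|)$ for a computable function $f_\ell$. We identify the labels of each left vertex with distinct polynomials over $\mathbb F_q$ of degree less than $h$.

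Let $P$ be the set of triples $p=(i,\bar y,f)$ with
$$\bar y\in\mathbb F_q^{\{1,\dots,h\}\setminus\{i\}},\qquad f=z^sa+f_0,\qquad (i,a)\in P_0,\qquad\deg f_0<s.$$
We call $(i,a)$ the *base* of $p$. A *cell* is a pair $(y,\tau)$, where $y\in\mathbb F_q^h$ and $\tau$ is a polynomial of degree less than $s$. We say that $p$ *visits* the $q$ cells $(y,\ f\bmod(z-y_i)^s)$ for which $y$ extends $\bar y$.

Let $M$ be the set of triples $(y,\tau,\nu)$, where $(y,\tau)$ is a cell and $\nu\in M_0$. For $p\in P$ with base $(i,a)$, define
$$\begin{aligned}\Gamma(p)&=\{(y,\tau,\nu)\mid p\text{ visits }(y,\tau),\ \nu\in\Gamma_0(i,a)\},\\ \Gamma'(p)&=\{(y,\gamma,\tau\bmod(z-\gamma)^{s/2},\nu)\mid(y,\tau,\nu)\in\Gamma(p),\ \gamma\in\mathbb F_q\}.\end{aligned}$$
Let $M'=\Gamma'(P)$. Since $q^s=Q^{2\ell}$, we have
$$|P|\le Q^{2\ell+2}/q,\qquad|M|\le Q^{2\ell+2},\qquad|M'|\le Q^{\ell+3}.\tag{2}$$

**Lemma 8.** *In a yes-instance, some set $X^*\subseteq P$ of size $hq^{h-1}$ satisfies $|\Gamma(X^*)|\le2rq|X^*|$ and $|\Gamma'(X^*)|\le2rq^2|X^*|$. In a no-instance, the following hold for every $X\subseteq P$.*

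(i) *If $|\Gamma(X)|\le Q^{2\ell-2}$, then $|\Gamma(X)|\ge16rq|X|$.*

(ii) *If $|\Gamma'(X)|\le Q^{\ell-2}$, then $|\Gamma'(X)|\ge8rq^2|X|$.*

*Proof.* In a yes-instance, let $\{(1,a_1),\dots,(h,a_h)\}$ be the rainbow set of Lemma 6. Write $\tau_i(\gamma)=z^sa_i\bmod(z-\gamma)^s$. Let $X^*$ consist of the triples
$$\Bigl(i,\ \bar y,\ z^sa_i+\sum_{j\ne i}\tau_j(\bar y_j)\Bigr)$$
for all $i$ and $\bar y$. Whatever $i$ is, such a triple only visits cells of the form $(y,\sum_j\tau_j(y_j))$. There are $q^h$ such cells, so $|\Gamma(X^*)|\le q^h\cdot2rh=2rq|X^*|$. Also $|\Gamma'(X^*)|\le q|\Gamma(X^*)|$.

Now consider a no-instance, and first let $|X|\le Q^{2\ell-2}$. Count the pairs $(i,\text{cell})$ such that a member of $X$ with first entry $i$ visits the cell. We split $X$ into groups with the same $(i,\bar y)$. Different groups give different pairs, so Lemma 7, applied to each group, yields at least $q|X|/2$ pairs.

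For each pair, select the base of one member of $X$ that gives rise to it. The bases selected for any one cell form a rainbow set. Applying Lemma 6 cell by cell, we get $|\Gamma(X)|\ge32r\cdot q|X|/2$. If instead $|X|>Q^{2\ell-2}$, then this bound for a subset of size $Q^{2\ell-2}$ shows that $|\Gamma(X)|>Q^{2\ell-2}$. Hence (i) holds.

For (ii), let $W\subseteq\Gamma(X)$ with $|W|\le Q^{\ell-2}$. Split $W$ into groups with the same $(y,\nu)$, and apply Lemma 7 with $s/2$ in place of $s$. This gives $|\Gamma'(X)|\ge q|W|/2$. Under the hypothesis of (ii), no such $W$ can have size $Q^{\ell-2}$. So $|\Gamma(X)|<Q^{\ell-2}$, and we may take $W=\Gamma(X)$ and apply (i). $\square$

## 5 The Hardness of Approximating Blocking Pairs

We keep the notation of Section 4. Fix an integer $j$ with $0\le j\le\ell$, and put
$$g=Q^j,\quad\alpha=8rq^2g,\quad\beta=qg,\quad D=gQ^\ell,\quad\theta=\tfrac12\alpha hq^{h-1},\quad K=g^2Q^{\ell-3}.$$
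Since $2rh\le Q$, we have
$$4g\le\theta\le2gQ^3\qquad\text{and}\qquad K/D\le g.\tag{3}$$

We construct a bipartite graph $H$ with vertex classes $A$ and $B$ from the following disjoint pieces.

- For each $p\in P$, take a set $A_p\subseteq A$ of $\alpha$ vertices. Attach to each of them its own *leaf* in $B$.
- For each $u\in M$, take a *small block* $B_u\subseteq B$ of $\beta$ vertices.
- For each $w\in M'$, take a *large block*: a complete bipartite graph on sets $A'_w\subseteq A$ and $B'_w\subseteq B$ with $|A'_w|=D$ and $|B'_w|=D+g$.

Join $A_p$ completely to $B_u$ for all $u\in\Gamma(p)$, and completely to $B'_w$ for all $w\in\Gamma'(p)$.

The sizes balance three ways of obtaining surplus about $g$ in a no-instance. Here we ignore factors $Q^{O(1)}$. Splitting a large block costs $gD=g^2Q^\ell$. Taking all large blocks and skipping the small ones requires $gQ^\ell$ vertices from the sets $A_p$, at cost $g$ each. Taking all blocks and all sets $A_p$ costs $gQ^{2\ell}$ leaf edges. The next lemma shows that nothing much better is possible.

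**Lemma 9.** *In a yes-instance, some $S\subseteq V(H)$ has $\sigma(S)\ge\theta$ and $c(S)=2\theta$. In a no-instance, every $S\subseteq V(H)$ with $c(S)\le K$ has $\sigma(S)\le K/D$.*

*Proof.* In a yes-instance, take $X^*$ from Lemma 8. Let $S$ consist of the sets $A_p$ with $p\in X^*$, the small blocks indexed by $\Gamma(X^*)$ and the large blocks indexed by $\Gamma'(X^*)$. Only leaf edges contribute to the cost, so $c(S)=\alpha|X^*|=2\theta$. Furthermore,
$$\sigma(S)=\alpha|X^*|-\beta|\Gamma(X^*)|-g|\Gamma'(X^*)|\ge\bigl(1-\tfrac14-\tfrac14\bigr)\alpha|X^*|=\theta.$$

In a no-instance, suppose that $c(S)\le K$ and $\sigma(S)>K/D$. Let $S_+$ be the set of vertices of $S\cap\bigcup_pA_p$ whose leaves are not in $S$. Then $|S_+|\le K$. Define
$$W=\{u\in M\mid|B_u\cap S|\ge\beta/2\},\qquad W'=\{w\in M'\mid|B'_w\setminus S|\le D\}.$$

Consider a large block, and let $a=|A'_w\cap S|$ and $b=|B'_w\setminus S|$. The block contains $ab$ uncovered edges and contributes $a+b-D-g$ to $\sigma(S)$. If $w\in W'$, then $(D-a)(D-b)\ge0$, so the contribution is at most $ab/D-g$. If $w\notin W'$, then it is at most $a\le ab/D$.

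Let $c'\le K$ be the number of uncovered edges inside large blocks. Summing over all pieces gives $\sigma(S)\le|S_+|-\frac\beta2|W|-g|W'|+c'/D$. Hence
$$|S_+|>\frac\beta2|W|+g|W'|+\frac{K-c'}{D}.\tag{4}$$

We first use the small blocks. By (4), $|W|<2K/\beta\le Q^{2\ell-2}$. So Lemma 8(i) applies to $X=\{p\mid\Gamma(p)\subseteq W\}$, and it gives $\alpha|X|\le\frac\beta2|W|$. A vertex of $S_+\cap A_p$ with $p\notin X$ is incident with more than $\beta/2$ uncovered edges. Therefore
$$|S_+|\le\frac\beta2|W|+\frac{2K}\beta.$$
Comparing this with (4), we find that $|W'|<2K/(\beta g)\le Q^{\ell-2}$.

We can now use the large blocks. Lemma 8(ii) applies to $X'=\{p\mid\Gamma'(p)\subseteq W'\}$, and it gives $\alpha|X'|\le g|W'|$. A vertex of $S_+\cap A_p$ with $p\notin X'$ is incident with more than $D$ uncovered edges. None of these lies inside a large block. Therefore $|S_+|\le g|W'|+(K-c')/D$, which contradicts (4). $\square$

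The game on $H$ has a nonempty core. To force a surplus of about $\theta$ we add odd complete graphs, as in the proof of Theorem 1 in [2], which also uses leaves to count blocking pairs. This gives our second main result.

**Theorem 6.** *Assume PIH, which holds under ETH. Let $0\le\kappa\le\frac13$ and $0<\varepsilon<\frac14$. Then no polynomial-time algorithm distinguishes $n$-player simple matching games with*
$$\operatorname{bp}(G)\le n^{\kappa+\varepsilon}\qquad\text{from those with}\qquad\operatorname{bp}(G)\ge n^{(1+3\kappa)/2-\varepsilon}.$$
*The same holds for $\operatorname{unc}(H,t)$ on $n$-vertex bipartite graphs. In particular, neither* BLOCKING PAIRS *nor* BIPARTITE BLOCKER *has a polynomial-time $n^{2/3-\varepsilon}$-approximation algorithm.*

*Proof.* Let $G$ be the disjoint union of $H$ and $2\theta$ complete graphs on $2D+1$ vertices each. By (2), (3) and $g\le Q^\ell$, its number of vertices is
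$$2\alpha|P|+\beta|M|+(2D+g)|M'|+2\theta(2D+1)\le24gQ^{2\ell+4}\le gQ^{2\ell+5}.$$
Add isolated vertices until there are exactly $n=Q^{j+2\ell+5}$. The leaf edges and the large blocks contain a matching that covers $A$. Hence $v(N)=|A|+2\theta D$.

*Claim 1. In a yes-instance, $\operatorname{bp}(G)\le Q^{j+4}$.*

Take $S$ from Lemma 9. Give $1$ to each vertex of $C(S)$, give $\frac12$ to each vertex of the complete graphs, and give $0$ to all others. The total is at most $|A|-\theta+\theta(2D+1)=v(N)$, so we can increase this vector to an imputation. It has at most $2\theta\le4gQ^3\le Q^{j+4}$ blocking pairs.

*Claim 2. In a no-instance, $\operatorname{bp}(G)>K=Q^{2j+\ell-3}$.*

Suppose that an imputation $x$ has at most $K$ blocking pairs. Let $O$ be the set of all vertices of the complete graphs. The graph $G[O]$ is $2D$-regular and has $2\theta D(2D+1)$ edges. Summing $x_u+x_w$ over these edges gives $2D\,x(O)\ge2\theta D(2D+1)-K$. It follows that
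$$x(V(H))\le v(N)-x(O)\le|A|-\theta+\frac K{2D}.$$
By Lemma 2, some $S\subseteq V(H)$ has $c(S)\le K$ and $|C(S)|\le x(V(H))$. Then $\sigma(S)\ge\theta-K/(2D)$, which exceeds $K/D$ by (3). This contradicts Lemma 9, and so Claim 2 holds.

Now choose $j=\lfloor2\ell\kappa/(1-\kappa)\rfloor$, which is at most $\ell$. As $\ell\to\infty$,
$$\frac{j+4}{j+2\ell+5}\to\kappa\qquad\text{and}\qquad\frac{2j+\ell-3}{j+2\ell+5}\to\frac{1+3\kappa}2.$$
Fix $\ell$ so large that both fractions are within $\varepsilon$ of their limits. Then $G$ is constructed from a label cover instance $I$ in time $f(h)|I|^{O(1)}$, for a computable function $f$. By the two claims, a polynomial-time algorithm as in the theorem would contradict Lemma 5.

For BIPARTITE BLOCKER, add isolated vertices to the class $B$ of $H$ until it has $n$ vertices in total, and let $t=|A|-\theta$. The feasible sets are those with surplus at least $\theta$. By Lemma 9 and (3), both claims hold with $\operatorname{unc}(H,t)$ in place of $\operatorname{bp}(G)$.

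Finally, take $\kappa=\frac13$ and use $\varepsilon/3$ in place of $\varepsilon$. The two cases then differ by a factor larger than $n^{2/3-\varepsilon}$, which gives the last statement. $\square$

## 6 Future Research

Theorem 6 assumes PIH, and we have not shown that approximation within $n^{2/3-\varepsilon}$ is NP-hard. The size of our reduction grows at least exponentially in the number $h$ of left vertices, so such a result would need a different construction in Section 4.

The second open problem concerns matching games with arbitrary edge weights. Our lower bound applies to them, since they include the simple games. Our algorithm does not, because Lemma 2 relies on unit weights. Is the ratio $O(n^{2/3})$ attainable for weighted games as well?
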